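# LIMIT THEOREMS FOR SYMMETRIC STATISTICS UNDER PREDICTABLE CONTAMINATION

Claude

*Autonomous unpublished manuscript*

Let $g$ be an almost everywhere positive density with finite Fisher information, and let $V_n$ have conditional density $g$ given $V_1,\dots,V_{n-1},Z_1,\dots,Z_n$. Suppose $|Z_n|\le z_n$, where the $z_n$ are nonrandom, positive and nonincreasing, and put $c_k=2^{k/2}z_{2^k}$. If $\sum\exp(-\lambda/c_k^2)<\infty$ for some $\lambda>0$, in particular if $z_n=O((n\log\log n)^{-1/2})$, then every sequence of symmetric statistics of $V_1+Z_1,\dots,V_n+Z_n$ has the same almost sure upper and lower limits as for an independent sample from $g$. This holds although the laws of the two infinite sequences may be mutually singular. The laws of the order statistics are mutually contiguous if $z_n=O(n^{-1/2})$, and their total variation distance tends to zero if $z_n=o(n^{-1/2})$. Each of the three conditions is necessary when $Z_n=z_n$. For any other error distribution, all three conclusions fail for some square summable shifts.

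## 1. Introduction

Fabian (1973a) estimates $g'/g$ from observations $V_n+Z_n$, where the shift $Z_n$ may depend on the whole past. He points out that results for independent samples, such as those of Schuster (1969), do not cover such data without further argument. Schuster's estimators and his own are functions of the empirical distribution function. We determine how small the shifts must be for no such function to need a further argument.

The known way to transfer all limit theorems at once is absolute continuity. Shepp (1965) showed that all square summable nonrandom shifts leave the law of the sequence equivalent to the original one exactly when $g$ is a.e. positive with finite Fisher information. He also showed that nonrandom shifts with $\sum z_n^2=\infty$ make the two laws singular. The criterion of Kabanov, Liptser and Shiryaev (1977) gives absolute continuity for predictable shifts with $\sum Z_n^2<\infty$. This excludes the order $n^{-1/2}$, which is that of the Robbins–Monro errors in Fabian (1973b). For unordered samples, the closest work I know is Han and Niles-Weed (2024), who bound the divergence between a random permutation of independent observations and an identically distributed sample. They do not treat feedback or almost sure limits.

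Theorem 2.4 gives the exact conditions for symmetric statistics. Its main assertion is a zero–one law that holds beyond the range of absolute continuity. The critical cumulative shift, $(n/\log\log n)^{1/2}$, is familiar from upper and lower class tests for sums (cf. Jain, Jogdeo and Stout (1975)). Here it is shown to be harmless for all symmetric statistics and all predictable shifts. The theorem does not contain Fabian's, which allows much larger shifts for one particular estimator.

Several tools are borrowed. Lemma 2.1 is a Wiener test (cf. Lamperti (1963)) based on a case of the correlation bound of Dembo, Kagan and Shepp (2001). Lemma 2.2 combines an entropy inequality used by Csiszár (1984) with a moving exponent, in the spirit of Wang (1997). Lemma 2.3 uses the maximal function much as Nguyen (2006) does.

## 2. The results

Throughout, $G$ is the conditional distribution of $V_n$ given $V_1,\dots,V_{n-1},Z_1,\dots,Z_n$, and $X_n=V_n+Z_n$. We write $P$ for the law of the $X_n$, taken jointly with the $Z_n$ where needed, and $Q$ for the law of an independent sample from $G$. *Finite Fisher information* means that $G$ has a density $g=f^2$, with $f\ge0$ locally absolutely continuous and $I(g)=4\int f'^2<\infty$. Such a $g$ is bounded and continuous.

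A Borel set of sequences is *$n$-symmetric* if it depends only on the first $n$ coordinates and is invariant under their permutations. These are the events determined by the $n$th empirical distribution function. Let $\mathscr B_k$ be the class of Borel sets that depend only on the first $2^{k+1}$ coordinates and are invariant under permutations of the first $2^k$. It contains every $n$-symmetric set with $2^k\le n<2^{k+1}$.

For a set $B$, let $u_i=u_i(B)$ be the function of $X_1,\dots,X_i$ obtained by integrating $1_B$ with respect to $G$ in all later coordinates. Thus $u_0=Q(B)$. The letter $C$ denotes constants that may change from line to line.

**(2.1) LEMMA.** *If $B\in\mathscr B_k$ and $i\le2^k$ is a power of $2$, then*
$$\operatorname{Var}_Q u_i(B)\le i2^{-k}Q(B).\tag{1}$$
*If $B_k\in\mathscr B_k$ and $q_k=Q(B_k)$, then for every finite set $J$*
$$\operatorname{Var}_Q\sum_{k\in J}1_{B_k}\le8\sum_{k\in J}q_k,\tag{2}$$
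*and $Q(B_k\text{ i.o.})$ is $0$ or $1$ according as $\sum q_k$ converges or diverges.*

PROOF. Split the first $2^k$ coordinates into $2^k/i$ groups of size $i$. The centered conditional expectations of $1_B$ given the groups are its projections on mutually orthogonal subspaces. By symmetry they have equal norms, so Bessel's inequality gives (1).

For $k<l$, (1) with $i=2^{k+1}$ yields
$$|\operatorname{Cov}(1_{B_k},1_{B_l})|\le2^{(k+1-l)/2}(q_kq_l)^{1/2},$$
and (2) follows by summation. The Borel–Cantelli lemma and Chebyshev's inequality give the last assertion. ∎

**(2.2) LEMMA.** *Suppose that, under a probability $P'$, the $X_j$ are adapted to a filtration $\{\mathscr F_j\}$ and $X_j$ has conditional density $1+r_j$ with respect to $G$ given $\mathscr F_{j-1}$. Suppose $|r_j|\le\delta_j\le\frac12$ with constants $\delta_j>0$, and put $h_j^2=\int r_j^2\,dG$. Let $B$ depend on the first $n$ coordinates and be invariant under permutations of the first $2m$, where $2\le2m\le n$. Let $0<\varepsilon\le\frac12$ and $a>0$, and suppose that almost surely*
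$$\frac1m\sum_{j\le m}\delta_j\le\frac\varepsilon{16},\qquad \max_{m<j\le n}\delta_j\le\frac\varepsilon{16},\tag{1}$$
$$m^{-1/2}\sum_{j\le m}h_j\le a,\qquad\sum_{m<j\le n}h_j^2\le a^2.\tag{2}$$
*Then for every $i\ge0$, with an absolute constant $C$,*
$$e^{-Ca^2/\varepsilon}u_i^{1+\varepsilon}\le P'(B\mid\mathscr F_i)\le e^{Ca^2/\varepsilon}u_i^{1-\varepsilon}.\tag{3}$$

PROOF. Write $E_{j-1}$ for conditional expectation given $\mathscr F_{j-1}$. Where $u_{j-1}=0$ we have $u_j=0$ almost surely, and the one-step inequalities below are trivial. Elsewhere
$$w(x)=u_j(X_1,\dots,X_{j-1},x)/u_{j-1}$$
is a probability density with respect to $G$.

Let $j\le m$ and $L=\log(1/u_{j-1})$. Fix the first $j-1$ coordinates, and condition the product law of the others on $B$. The resulting law has relative entropy $L$ with respect to the product law. Its marginals with indices $j,\dots,2m$ all have density $w$, and there are more than $m$ of them. Superadditivity of relative entropy therefore gives
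$$\int w\log w\,dG\le L/m.$$
We have $\int r_j\,dG=0$, and $e^y\le1+y+y^2$ for $|y|\le1$. The variational inequality for entropy, applied to $\pm tr_j$, thus yields
$$\Big|\int r_jw\,dG\Big|\le\frac L{mt}+th_j^2,\qquad0<t\le1/\delta_j.$$
Take $1/t=\delta_j+\gamma h_jm^{1/2}$ with $\gamma=\varepsilon/(16a)$. The right side is then at most $\beta_jL+\eta_j$, where
$$\beta_j=\delta_j/m+\gamma h_jm^{-1/2},\qquad\eta_j=\gamma^{-1}h_jm^{-1/2}.$$
By (1) and (2), $\sum_{j\le m}\beta_j\le\varepsilon/8$ and $\sum_{j\le m}\eta_j\le16a^2/\varepsilon$. Now $E_{j-1}u_j=u_{j-1}(1+\int r_jw\,dG)$, and $|\log(1+y)|\le2|y|$ for $|y|\le\frac12$. Hence
$$u_{j-1}^{1+2\beta_j}e^{-2\eta_j}\le E_{j-1}u_j\le u_{j-1}^{1-2\beta_j}e^{2\eta_j}.$$

Put $\varepsilon_j=\varepsilon-3\sum_{l\le j\wedge m}\beta_l$. This sequence is predictable and stays in $[\varepsilon/2,\varepsilon]$. For $j\le m$,
$$(1-\varepsilon_j)(1-2\beta_j)\ge1-\varepsilon_{j-1},\qquad(1+\varepsilon_j)(1+2\beta_j)\le1+\varepsilon_{j-1}.$$
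Jensen's inequality therefore gives, with $\alpha_j=3\eta_j$,
$$E_{j-1}u_j^{1-\varepsilon_j}\le e^{\alpha_j}u_{j-1}^{1-\varepsilon_{j-1}},\qquad E_{j-1}u_j^{1+\varepsilon_j}\ge e^{-\alpha_j}u_{j-1}^{1+\varepsilon_{j-1}}.\tag{4}$$

Now let $m<j\le n$ and $\theta=\varepsilon_m$. Hölder's inequality and $\int w\,dG=1$ give
$$\int(1+r_j)w^{1-\theta}dG\le\Big(\int(1+r_j)^{1/\theta}dG\Big)^{\theta},$$
$$\int(1+r_j)w^{1+\theta}dG\ge\Big(\int(1+r_j)^{-1/\theta}dG\Big)^{-\theta}.$$
Since $|r_j|\le\theta/8$, Taylor's formula gives $(1+r_j)^{\pm1/\theta}\le1\pm r_j/\theta+Cr_j^2/\theta^2$. So (4) holds for these $j$ too, with $\alpha_j=Ch_j^2/\varepsilon$.

Thus $u_j^{1-\varepsilon_j}\exp(-\sum_{l\le j}\alpha_l)$ is a supermartingale and $u_j^{1+\varepsilon_j}\exp(\sum_{l\le j}\alpha_l)$ is a submartingale. As $u_n=1_B$ and $\sum_{l\le n}\alpha_l\le Ca^2/\varepsilon$, (3) follows for $i\le n$. For $i>n$ it is trivial. ∎

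**(2.3) LEMMA.** *Suppose $I(g)<\infty$. There is a nonnegative $M\in L_2(G)$ with the following property. For every real $z$ and $0<\delta\le\frac12$ there is a function $r$, jointly measurable in its argument and $z$, such that*
$$\int r\,dG=0,\qquad|r|\le\delta,\qquad\int r^2dG\le3I(g)z^2,$$
$$\|g(\cdot-z)-(1+r)g\|_1\le8|z|\int M\,1_{\{6|z|M\ge\delta\}}\,dG.\tag{1}$$

PROOF. Put $f^*(x)=\sup_{t\ne0}|f(x+t)-f(x)|/|t|$. The Hardy–Littlewood maximal theorem, applied to $f'$, shows that $\int f^{*2}<\infty$. Set $M=f^*/f$ on $\{g>0\}$ and $M=0$ elsewhere.

On $\{g>0\}$ let $\rho$ be $g(\cdot-z)/g-1$ truncated at $\pm\delta/2$, and let $\rho=0$ elsewhere. Put $r=\rho-\int\rho\,dG$. Since $|\rho|f\le3|f(\cdot-z)-f|$ and $\|f(\cdot-z)-f\|_2^2\le z^2I(g)/4$, the first three properties hold.

Let $\Delta=\|g(\cdot-z)-(1+\rho)g\|_1$. Then $|\int\rho\,dG|\le\Delta$, so the left side of (1) is at most $2\Delta$. The integrand of $\Delta$ is at most $|g(x-z)-g(x)|$, and it vanishes unless this difference exceeds $\delta g(x)/2$.

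At such an $x$, let $y$ be whichever of $x$ and $x-z$ has the larger value of $g$, and let $y'$ be the other. Then
$$\tfrac13\delta g(y)\le g(y)-g(y')\le2f(y)|z|f^*(y)=2|z|M(y)g(y).$$
So the integrand is at most $H(x)+H(x-z)$, where $H=2|z|Mg\,1_{\{6|z|M\ge\delta\}}$. This proves (1). ∎

**(2.4) THEOREM.** *Suppose $g>0$ a.e. and $I(g)<\infty$. Let $z_1\ge z_2\ge\cdots>0$ be numbers, put $c_k=2^{k/2}z_{2^k}$, and suppose $|Z_n|\le z_n$ for all $n$. The following hold for every sequence of $n$-symmetric sets $A_n$.*

(i) *If $\sup c_k<\infty$, then $P(A_n)\to0$ if and only if $Q(A_n)\to0$.*

(ii) *If $c_k\to0$, then $P(A_n)-Q(A_n)\to0$.*

(iii) *If*
$$\sum_k\exp(-\lambda/c_k^2)<\infty\quad\text{for some }\lambda>0,\tag{1}$$
*then $P(A_n\text{ i.o.})=Q(A_n\text{ i.o.})\in\{0,1\}$.*

*Conversely, if $Z_n=z_n$ and the conclusion of* (i), (ii) *or* (iii) *holds for all such sequences $A_n$, then the corresponding hypothesis holds.*

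The hypotheses of (i) and (ii) mean $z_n=O(n^{-1/2})$ and $z_n=o(n^{-1/2})$. Condition (1) holds if $z_n(n\log\log n)^{1/2}$ is bounded, and fails if this product tends to infinity. Shepp's condition is the stronger $\sum c_k^2<\infty$.

Applying (iii) to the sets $\{T_n>t\}$ with $t$ rational shows that, for any real symmetric statistics $T_n$, $\limsup T_n$ is almost surely the same constant under $P$ and $Q$. The same is true of $\liminf T_n$.

**(2.5) EXTENSION.** *Let $g$ be as in Theorem 2.4. Assertions* (ii) *and* (iii) *remain true if only $Z_n=O(z_n)$ almost surely.*

*Suppose instead that all the variables $n^{1/2}|Z_n|$ are stochastically dominated by one variable $\zeta\ge0$ with $E\zeta^2<\infty$. This holds, for example, if $\sup_nE|n^{1/2}Z_n|^p<\infty$ for some $p>2$. Then $Q(A_n)\to0$ implies $P(A_n)\to0$ for $n$-symmetric $A_n$.*

**(2.6) EXTENSION.** *Suppose $I(g)<\infty$, but allow $g$ to vanish. Replace every $X_n$ with $g(X_n)=0$ by an independent draw from $G$. Under any of the hypotheses on $Z_n$ in* (i)–(iii) *or Extension 2.5, almost surely only finitely many observations are replaced. Assertions* (ii) *and* (iii), *the "if" part of* (i), *and Extension 2.5 hold for the modified sequence.*

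**(2.7) THEOREM.** *Suppose $G$ does not have an a.e. positive density with finite Fisher information. Then there are nonrandom $Z_n$, with $|Z_n|$ nonincreasing and $\sum Z_n^2<\infty$, and $n$-symmetric sets $A_n$ such that*
$$\sum Q(A_n)<\infty,\qquad\limsup P(A_n)>0.$$
*In particular, all three conclusions of Theorem 2.4 fail.*

**(2.8) REMARK.** Let $g$ be as in Theorem 2.4, and consider any estimator of $g'/g$ that is a function of the empirical distribution function, with any measurable loss. Under (2.4.1), its strong consistency and its exact almost sure rate carry over from independent samples. Under the domination condition of Extension 2.5, its consistency and rate in probability carry over.

At the order $n^{-1/2}$, strong consistency need not carry over. In (2.10) we exhibit an estimator that is strongly consistent for independent samples from every density in Fabian's class, but is not so for $Z_n=n^{-1/2}$ at a prescribed positive $g$.

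**(2.9) PROOF OF THEOREM 2.4, SUFFICIENCY.** Each hypothesis makes $c^*=\sup c_k$ finite. Constants may now depend on $g$ and $\{z_n\}$. Put
$$s_k=\sup_l2^{-|k-l|/4}c_l/c^*.$$
Then $0<s_k\le1$ and $s_l\le2^{|k-l|/4}s_k$. Also $|Z_j|\le c^*2^{-k/2}s_k$ for $2^k\le j<2^{k+1}$. If $c_k\to0$, then $s_k\to0$.

If (2.4.1) holds, put $\mu=\lambda/c^{*2}$ and $e_k=\exp(-\mu/s_k^2)$. Then
$$e_k\le\sum_l\exp(-\lambda/c_l^2)\exp\{-\mu(2^{|k-l|/2}-1)\},$$
so $\sum e_k<\infty$.

*An auxiliary law.* Realize $P$ on the space of sequences $(Z_1,X_1,Z_2,X_2,\dots)$, and let $\mathscr F_j$ be generated by the coordinates up to $Z_{j+1}$. Given $\mathscr F_{j-1}$, the variable $X_j$ has density $\pi_j=g(\cdot-Z_j)$. Fix versions, carried by $[-z_j,z_j]$, of the conditional distributions of the $Z_j$ given the preceding coordinates.

Define $P'$ by keeping these versions and giving $X_j$ the conditional density $\pi_j'=(1+r_j)g$. Here $r_j$ is taken from Lemma 2.3 with $z=Z_j$ and
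$$\delta=\delta_j=s_k^2/160,\qquad2^k\le j<2^{k+1}.$$

Put $y_k=2^{k/2}s_k$. By (2.3.1), for $2^k\le j<2^{k+1}$,
$$\|\pi_j-\pi_j'\|_1\le C2^{-k}y_k\int M\,1_{\{y_k\le CM\}}\,dG.$$
Since $y_{k+1}\ge2^{1/4}y_k$, these nonrandom bounds sum over $j$ to at most $C\int M^2dG<\infty$. Let $\tau_i$ be their sum over $j>i$, so that $\tau_i\to0$.

Let $P^{(i)}$ use $\pi_j$ for $j\le i$ and $\pi_j'$ for $j>i$. Coupling the two laws step by step gives
$$\sup_A|P(A)-P^{(i)}(A)|\le\tau_i.\tag{1}$$
Since $P^{(i)}\ll P'$ for every $i$, it follows that $P\ll P'$. As $g>0$ a.e., the same argument with the roles exchanged gives $P'\ll P$.

Let $B\in\mathscr B_k$ with $k\ge1$, and apply Lemma 2.2 with $m=2^{k-1}$ and $n=2^{k+1}$. Because $s_l\le2^{|k-l|/4}s_k$, both left sides in (2.2.1) are at most $s_k^2/32$. For the same reason, and because $h_j\le C|Z_j|$, (2.2.2) holds with $a=Cs_k$. Hence, for all $i$ and all $\varepsilon\in[s_k^2/2,\frac12]$,
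$$e^{-Cs_k^2/\varepsilon}u_i^{1+\varepsilon}\le P'(B\mid\mathscr F_i)\le e^{Cs_k^2/\varepsilon}u_i^{1-\varepsilon}.\tag{2}$$

*Assertion* (i). Take $i=0$ and $\varepsilon=\frac12$ in (2). Then $P'(A_n)\to0$ if and only if $Q(A_n)\to0$. The assertion follows because $P$ and $P'$ are equivalent.

*Assertion* (ii). Let $2^k\le n<2^{k+1}$ and take $\varepsilon=s_k/2$. Since $u^{1-\varepsilon}\le u+\varepsilon$ on $[0,1]$, (1) and (2) give
$$P(A_n)\le E_Pu_i(A_n)+Cs_k+\tau_i.$$
Fix $i$, a power of 2. By (2.1.1), $u_i(A_n)-Q(A_n)\to0$ in $Q$-probability. The same holds in $P$-probability, because the law of $X_1,\dots,X_i$ under $P$ is absolutely continuous with respect to $G^i$.

Thus $\limsup(P(A_n)-Q(A_n))\le\tau_i$. Let $i\to\infty$, and then apply the result to the complements.

*Assertion* (iii). Take $\varepsilon=s_k^2/2$ in (2), so that $e_k^{-\varepsilon}=e^{\mu/2}$. Treating the cases $u_i\ge e_k$ and $u_i<e_k$ separately, we find a constant $K\ge1$ such that
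$$K^{-1}u_i(B)-e_k\le P'(B\mid\mathscr F_i)\le K(u_i(B)+e_k)\tag{3}$$
for all $k\ge1$, $B\in\mathscr B_k$ and $i\ge0$.

Let $B_k=\bigcup\{A_n:2^k\le n<2^{k+1}\}\in\mathscr B_k$ and $q_k=Q(B_k)$. Put $D=\{A_n\text{ i.o.}\}=\{B_k\text{ i.o.}\}$. By Lemma 2.1 and $P\ll P'$, it is enough to show that $P'(D)$ is 0 or 1 according as $\sum q_k$ converges or diverges. In the convergent case, (3) with $i=0$ gives $\sum P'(B_k)<\infty$, so $P'(D)=0$.

Suppose $\sum q_k=\infty$. Fix $i$, a power of 2. There are finite intervals $J$ of indices, arbitrarily far out, with $1\le\sum_Jq_k\le2$. For such a $J$ with $2^{\min J}>i$, and for $k\in J$, put
$$v_k=\sum_{l\in J,\ l>k}u_{2^{k+1}}(B_l),\qquad B_k'=B_k\cap\{v_k\le20\},\qquad N=\sum_{k\in J}1_{B_k'}.$$
The function $v_k$ is symmetric in $X_1,\dots,X_{2^{k+1}}$, so $B_k'\in\mathscr B_k$. By (2.1.2),
$$\sum_JE_Q(1_{B_k}v_k)\le\tfrac12E_Q\Big(\sum_J1_{B_k}\Big)^2\le10.$$
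Markov's inequality then gives $\sum_JQ(B_k')\ge\frac12$.

By (2.1.1), the $L_2(Q)$ norm of $\sum_J(u_i(B_k')-Q(B_k'))$ is at most $\sum_J(i2^{-k})^{1/2}$. So this sum tends to zero in probability as $\min J\to\infty$, under $Q$ and hence under $P'$. The lower bound in (3) now gives
$$E'(N\mid\mathscr F_i)\ge(2K)^{-1}-o_{P'}(1).\tag{4}$$

On $B_k'$, the upper bound in (3) gives
$$\sum_{l\in J,\ l>k}P'(B_l'\mid\mathscr F_{2^{k+1}})\le K\Big(20+\sum_le_l\Big).$$
Therefore $E'(N^2\mid\mathscr F_i)\le K_1E'(N\mid\mathscr F_i)$, with $K_1$ independent of $i$ and $J$. By the Schwarz inequality and (4),
$$P'\Big(\bigcup_{k\ge\min J}B_k\Bigm|\mathscr F_i\Big)\ge P'(N\ge1\mid\mathscr F_i)\ge(2KK_1)^{-1}-o_{P'}(1).$$
Letting $\min J\to\infty$ yields $P'(D\mid\mathscr F_i)\ge(2KK_1)^{-1}$ almost surely. As $i\to\infty$ the left side converges to $1_D$, so $P'(D)=1$. ∎

**(2.10) PROOF OF THEOREM 2.4, NECESSITY.** Let $Z_n=z_n$, so that the $V_n$ are independent. Choose $x_0$ with $g(x_0)>0$, and put $p=G(x_0,\infty)$, $\sigma^2=p(1-p)$ and
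$$T_n(x)=\big(\#\{j\le n:x_j>x_0\}-np\big)/(\sigma n^{1/2}).$$
Let $S=\{k\ge1:c_k\ge1/k\}$. For $k\in S$ put $n=2^k$ and $b_k=c_k\wedge k$.

Every $j\le n$ with $x_0-b_kn^{-1/2}<V_j\le x_0$ has $X_j>x_0$. The number of such $j$ is binomial, with mean asymptotic to $g(x_0)b_kn^{1/2}\ge g(x_0)2^{k/2}/k$. By Chebyshev's inequality and the Borel–Cantelli lemma, there is a $\kappa>0$ such that almost surely
$$T_n(X)\ge T_n(V)+\kappa b_k\quad\text{for all large }k\in S.\tag{1}$$

If $c_k\to\infty$ along a subsequence, then along it $Q(T_n>\kappa b_k/2)\to0$ and $P(T_n>\kappa b_k/2)\to1$. So the conclusion of (i) fails.

If $c_k$ is bounded away from zero along a subsequence, then along it $\liminf P(T_n>0)>\frac12$, while $Q(T_n>0)\to\frac12$. So the conclusion of (ii) fails.

Suppose (2.4.1) fails. Put $d_k=c_k\wedge1$, and let $\bar\Phi$ be the standard normal tail. The indices outside $S$ contribute a finite amount to the series in (2.4.1), and $\bar\Phi(x)\ge C^{-1}e^{-x^2}$ for $x\ge0$. Hence $\sum_{k\in S}\bar\Phi(l/d_k)=\infty$ for every $l\ge1$. Choose disjoint finite sets $J_l\subset S$ with
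$$1\le\sum_{k\in J_l}\bar\Phi(l/d_k)\le2.$$
Put $A_n=\{T_n>l/d_k+\kappa d_k\}$ for $n=2^k$ with $k\in J_l$, and let $A_n$ be empty for all other $n$.

We have $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y\ge0$, and the Berry–Esseen errors $O(2^{-k/2})$ are summable. Thus
$$\sum Q(A_n)\le2\sum_le^{-\kappa l}+C<\infty.$$
On the other hand, the events $\{T_n(V)>l/d_k\}$ have probabilities with infinite sum. By Lemma 2.1, almost surely infinitely many of them occur. By (1), $P(A_n\text{ i.o.})=1$, so the conclusion of (iii) fails. ∎

For the example in Remark 2.8, take $z_n=n^{-1/2}$ and $A_n'=A_n\cap\{T_n<n^{1/6}\}$. Under $P$ the means of $T_n$ are bounded, so Hoeffding's inequality shows that $P(A_n'\text{ i.o.})=1$.

For an independent sample from any distribution, however, almost surely only finitely many $A_n'$ occur. If that distribution gives mass $p$ to $(x_0,\infty)$, this was shown above. Otherwise $|T_n|$ grows like $n^{1/2}$. The required estimator is Fabian's, redefined to be zero on $A_n'$.

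**(2.11) PROOF OF EXTENSIONS 2.5 AND 2.6.** If $Z_n=O(z_n)$ almost surely, truncate $Z_n$ at $\pm Rz_n$. Theorem 2.4 applies to the truncated shifts. The probability that any shift is changed tends to zero as $R\to\infty$, which proves the first statement.

Under the domination condition, construct $P'$ as in (2.9), with arbitrary versions of the conditional distributions of the $Z_j$ and with $\delta_j=1/32$ for all $j$. For $t>0$,
$$\sum_jE\big(|Z_j|1_{\{|Z_j|\ge t\}}\big)\le E\sum_{j\le\zeta^2/t^2}\zeta j^{-1/2}\le2E\zeta^2/t.$$
Hence (2.3.1) gives
$$\sum_jE_P\|\pi_j-\pi_j'\|_1\le CE\zeta^2\int M^2dG<\infty.$$
The coupling bound (2.9.1) holds with $\tau_i$ the tail of this series, so again $P\ll P'$.

Let $m=\lfloor n/2\rfloor$ and $a\ge1$, and let $\Gamma_n$ be the event that (2.2.2) holds. Since $h_j\le C|Z_j|$, Markov's inequality gives $P(\Gamma_n^c)\le C/a$. Define $P''$ from $P'$ by replacing $r_j$ with $0$ from the first index at which a partial sum in (2.2.2) would exceed its bound. This rule is predictable, and Lemma 2.2 applies to $P''$ with $\varepsilon=\frac12$. Therefore
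$$P'(A_n\cap\Gamma_n)\le P''(A_n)\le e^{Ca^2}Q(A_n)^{1/2}.$$
If $Q(A_n)\to0$, then $P\ll P'$ gives $\limsup P(A_n)\le C/a$. Since $a$ is arbitrary, Extension 2.5 is proved.

For Extension 2.6, let $\omega_j$ be the integral of $\pi_j$ over $\{g=0\}$. The modified observation has conditional density
$$\tilde\pi_j=\pi_j1_{\{g>0\}}+\omega_jg.$$
Lemma 2.3 did not assume positivity, and $\pi_j'$ vanishes on $\{g=0\}$. So $\omega_j$ and $\|\tilde\pi_j-\pi_j'\|_1$ are both at most $\|\pi_j-\pi_j'\|_1$, which is summable in expectation (after the truncation above, where needed).

Thus finitely many observations are replaced. The preceding proofs apply with $\tilde\pi_j$ in place of $\pi_j$, since $\tilde\pi_j$ vanishes wherever $g$ does. The only exception is the relation $P'\ll P$, which was used only for the "only if" part of (i). ∎

**(2.12) PROOF OF THEOREM 2.7.** Suppose first that $G$ is not equivalent to Lebesgue measure. Then some translate of $G$, by $z$ say, charges a $G$-null set $W$. Take $Z_1=z$ and $Z_n=0$ for $n>1$. Let $A_n$ be the event that one of the first $n$ observations lies in $W$. Then $Q(A_n)=0$ and $\inf P(A_n)>0$.

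Otherwise $G$ has an a.e. positive density $f^2$, and $f$ has no square integrable weak derivative. By Plancherel's theorem and Fatou's lemma,
$$\|f(\cdot-z)-f\|_2^2/z^2\to\infty\quad\text{as }z\to0.$$
Let $n_0=0$, and suppose $n_{l-1}$ has been chosen. For $n>n_{l-1}$ put
$$z=2^{-l}n^{-1/2},\qquad\nu=\lfloor4^{-l}n/(n_{l-1}+1)\rfloor.$$
As $n\to\infty$ we have $\nu\|f(\cdot-z)-f\|_2^2\to\infty$. So the Hellinger affinity between samples of size $\nu$ from $G$ and from its translate by $z$ tends to zero.

Choose $n_l=n$ so large that some Borel set $W\subset R^\nu$ has probability at most $4^{-l}$ for the first sample and at least $1-4^{-l}$ for the second. Put $Z_j=z$ for $n_{l-1}<j\le n_l$. The resulting sequence is nonincreasing and square summable.

Let $U_l$ be the proportion of ordered $\nu$-tuples of distinct indices $j\le n_l$ whose observations form a point of $W$. This is a symmetric statistic, and $E_QU_l\le4^{-l}$. The proportion of tuples that use an index $j\le n_{l-1}$ is at most $\nu n_{l-1}/n_l\le4^{-l}$. Hence $E_PU_l\ge1-2\cdot4^{-l}$.

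Take $A_{n_l}=\{U_l>\frac12\}$, and let the other $A_n$ be empty. Then $\sum Q(A_n)<\infty$ and $P(A_{n_l})\to1$. ∎
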